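\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\xn}{x^{\natural}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}

\title{Random Initialization without Independent Samples:\\
Fast Global Convergence of Gradient Descent for\\ Fourier and Deterministic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of an $n$-dimensional signal $\xn$ from $m$ intensities $y_i=|a_i^*\xn|^2$ by plain gradient descent on the least squares loss, started at a random point. Chen, Chi, Fan and Ma proved that for independent Gaussian $a_i$'s this method reaches accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations. Their argument rests on the independence of the samples, which diffraction measurements do not have.

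We prove the same iteration bound in two settings without independent samples. First, it holds for every fixed signal observed through $O(\log^9 n)$ coded diffraction patterns. Second, it holds for most signals under every \emph{deterministic} design that passes an explicit spectral and coherence test; $O(\log^8 n)$ Fourier transforms with quadratic phase masks are an example. The stepsize is constant, and there is no spectral initialization, resampling, truncation or added noise. The proof expands the trajectory in trees whose leaves are the initial point and the signal. A parity property of the trees shows that the initial overlap, of order $n^{-1/2}$, survives much larger errors in the gradient.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\C$, and imagine that an unknown vector $\xn\in\F^n$ is observed only through the intensities
\begin{equation}\label{eq:model}
y_i=|a_i^*\xn|^2,\qquad 1\le i\le m,
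\end{equation}
where the design vectors $a_i\in\F^n$ are known. For which designs can the simplest local search, started at random, find $\xn$ quickly?

The question comes from diffraction imaging, where the $a_i$'s are dictated by optics. The object is multiplied by a mask, a detector records the squared modulus of its Fourier transform, and the experiment is repeated with a few masks. Each exposure yields $n$ measurements that all depend on the same mask. Often the masks are not random at all, as when the images are taken at several defocus values.

\subsection{Gradient descent from a random start}

We normalize $\|\xn\|_2=1$ and minimize $f(x)=\frac1{4m}\sum_{i}(|a_i^*x|^2-y_i)^2$ by gradient descent (GD), also called Wirtinger flow \cite{CLS15b}:
\begin{equation}\label{eq:gd}
x^{t+1}=x^t-\eta\nabla f(x^t),\qquad \nabla f(x)=\frac1m\sum_{i=1}^m\big(|a_i^*x|^2-y_i\big)a_ia_i^*x .
\end{equation}
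The initial point is $x^0\sim\mathcal N(0,n^{-1}I_n)$, circularly symmetric if $\F=\C$, and independent of everything else. The stepsize $\eta\in(0,0.1]$ is an arbitrary constant. The error is measured by $\dist(x,\xn)=\min\{\|x-\zeta\xn\|_2:\zeta\in\F,\ |\zeta|=1\}$.

Chen, Chi, Fan and Ma \cite{CCFM19} analyzed \eqref{eq:gd} for i.i.d.\ real Gaussian designs with $m\gtrsim n\log^{13}m$. They showed that the overlap with $\xn$ grows geometrically for $O(\log n)$ iterations, after which the error decays geometrically.

\subsection{Structured designs?}

Those authors expected their result to extend beyond Gaussian designs, and reported experiments with Rademacher vectors. The case closest to the applications is that of \emph{coded diffraction patterns} \cite{CLS15a}. Index the coordinates by an abelian group $G$ of order $n$, for example $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ for images. Given masks $d_1,\dots,d_L\in\C^G$, the $m=nL$ design vectors are defined by
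\begin{equation}\label{eq:cdp}
a_{l,\chi}^*x=\sum_{j\in G}d_l(j)\,x_j\,\overline{\chi(j)},\qquad 1\le l\le L,\quad \chi\text{ a character of }G .
\end{equation}
As in \cite{CLS15a,CLS15b}, random masks are called \emph{admissible} if their entries are i.i.d.\ copies of a bounded symmetric variable $d$ with $\E d^2=0$, $\E|d|^2=1$ and $\E|d|^4=2$. The octanary masks of those papers are an example.

The leave-one-out method of \cite{CCFM19} does not apply here. It requires that deleting one independent piece of the data move the trajectory by roughly $n^{-1/2}$ or less. In \eqref{eq:cdp} the independent pieces are whole masks, and deleting one changes the gradient by about $1/L$. For a deterministic design there is nothing independent to delete.

\subsection{Main findings}

Throughout, $n$ is sufficiently large and $C,c$ denote positive constants. We say that GD \emph{succeeds} if
\begin{equation}\label{eq:success}
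\dist(x^t,\xn)\le\Big(1-\frac\eta2\Big)^{t-T_0}\qquad\text{for all }t\ge T_0:=\big\lceil 6\eta^{-1}\log n\big\rceil .
\end{equation}

\begin{theorem}[Coded diffraction patterns]\label{thm:cdp}
Fix any unit vector $\xn\in\C^G$. Suppose the masks are admissible and $C\log^9n\le L\le n$, where $C$ depends only on $\eta$ and the law of $d$. Then GD succeeds with probability $1-O(1/\log n)$ over the masks and $x^0$.
\end{theorem}

The second result uses no randomness in the design. Let $A$ be the matrix with rows $a_i^*$, and put $S=m^{-1}A^*A$.

\begin{assumption}\label{ass}
For some $\lambda\ge1/n$ and $\mu\ge0$ the following hold.
\begin{itemize}
\item[(D1)] $\|S-I\|\le\sqrt\lambda$, and $\big|\|a_i\|_2^2/n-1\big|\le\sqrt\lambda$ for all $i$.
\item[(D2)] For all $X\in\F^{n\times n}$, $\ \frac1m\sum_i|a_i^*Xa_i-\tr X|^2\le\lambda n\|X\|_{\rm F}^2$. If $\F=\C$, also $\frac1m\sum_i|a_i^\top Xa_i|^2\le\lambda n\|X\|_{\rm F}^2$.
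\item[(D3)] $|a_i^*a_j|^2\le\mu n$ for all $i\ne j$.
\end{itemize}
\end{assumption}

For a tight frame with $\|a_i\|_2^2=n$, the matrix $(|a_i^*a_j|^2/mn)_{i,j}$ is doubly stochastic, and the first part of (D2) says that its second eigenvalue is at most $\lambda$. The best possible order of $\lambda$ is $n/m$.

\begin{theorem}[Deterministic designs]\label{thm:det}
Let a real or complex design satisfy Assumption~\ref{ass} with
\begin{equation}\label{eq:cond}
\lambda\,\max\{\mu,\log^2m\}\,\log^6m\le c,
\end{equation}
where $c$ depends only on $\eta$. Then there is a set of unit vectors, of uniform measure at least $1-m^{-10}$, such that for every $\xn$ in this set GD succeeds with probability $1-O(1/\sqrt{\log m})$ over $x^0$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] \emph{(Defocus.)} Let $n$ be prime, $G=\mathbb Z_n$, and $d_l(j)=e^{2\pi\mathrm{i}\,lj^2/n}$ for $1\le l\le L$, where $C\log^8n\le L\le n$. Then the conclusion of Theorem~\ref{thm:det} holds.
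\item[(b)] \emph{(Phase-only masks.)} Let the $d_l(j)$ be i.i.d.\ uniform on the unit circle, and fix a unit vector with $\|\xn\|_\infty\le\kappa_0/\sqrt n$. If $C\log^8n\le L\le n$, then GD succeeds with probability $1-O(1/\log n)$.
\item[(c)] \emph{(Independent entries.)} Let $\F=\R$, let $A$ have i.i.d.\ sub-Gaussian entries with mean $0$ and variance $1$, and let $Cn\log^9n\le m\le n^2$. Then with probability $1-O(n^{-10})$ the conclusion of Theorem~\ref{thm:det} holds.
\end{itemize}
The constants depend on $\eta$, $\kappa_0$ and the sub-Gaussian norm.
\end{corollary}

We record some consequences and limits of these results.
\begin{itemize}
\item \emph{Nearly linear time.} For \eqref{eq:cdp}, one iteration costs $2L$ fast Fourier transforms. With polylogarithmically many masks, the total cost of accuracy $\epsilon$ is $n\,\mathrm{poly}\log(n)\log(1/\epsilon)$.
\item \emph{A condition that can be checked.} Assumption~\ref{ass} concerns the entries and spectral norms of a few explicit Gram matrices. It can be verified in polynomial time for a given instrument.
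\item \emph{The Gaussian case.} By rotational invariance, Corollary~\ref{cor}(c) covers every fixed signal under a Gaussian design. For $m\le n^2$ this recovers the convergence theorem of \cite{CCFM19}, with exponent $9$ in place of $13$.
\item \emph{Exceptional signals exist.} If all entries of $A$ have modulus one, then all coordinate vectors give the same intensities. So Theorem~\ref{thm:det} cannot hold for every signal.
\item \emph{Condition (D2) cannot be dropped.} Two good designs placed on orthogonal halves of $\F^n$ and rescaled satisfy (D1) and (D3), but lose the relative sign of the halves. Likewise, a real design violates the second part of (D2) over $\C$, and it cannot tell $\xn$ from its conjugate.
\end{itemize}

\section{Why is independence unnecessary?}\label{sec:why}

This section sets up notation and explains the idea. From now on $z:=x^0$ and $w:=\xn$.

\subsection{Population dynamics}

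Put $b=3$ if $\F=\R$ and $b=2$ if $\F=\C$. Under a Gaussian design the expected gradient is
\[
\nabla F(x)=(b\|x\|_2^2-1)x-(b-1)(w^*x)w .
\]
We use this field as a reference for every design, and call $r(x)=\nabla f(x)-\nabla F(x)$ the residual. Let
\[
\alpha_t=w^*x^t,\qquad\beta_t=\|x^t-\alpha_tw\|_2,\qquad\gamma_t=1+\eta\big(1-b\|x^t\|_2^2\big).
\]
Then \eqref{eq:gd} reads
\begin{equation}\label{eq:step}
x^{t+1}=\gamma_tx^t+\eta(b-1)\alpha_tw-\eta\,r(x^t).
\end{equation}
Without the residual, $\beta_t$ is multiplied by $\gamma_t$ and $\alpha_t$ by $\gamma_t+\eta(b-1)$. The ratio $|\alpha_t|/\beta_t$ then climbs from $n^{-1/2}$ to a constant in $O(\log n)$ steps. This is the state evolution of \cite{CCFM19}.

\subsection{The residual}

Define
\begin{equation}\label{eq:T}
\cT(u,v,h)=\frac1m\sum_{i=1}^m\overline{(a_i^*u)}\,(a_i^*v)(a_i^*h)\,a_i-(u^*v)h-(u^*h)v-\ind_{\F=\R}\,(v^\top h)u .
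\end{equation}
This map is conjugate-linear in $u$, and bilinear and symmetric in $(v,h)$. Direct substitution gives
\begin{equation}\label{eq:r}
r(x)=\cT(x,x,x)-\cT(w,w,x).
\end{equation}

Two things have to be shown. The iterates must stay incoherent with all the $a_i$'s, or else a constant stepsize is unstable. Also, $|w^*r(x^t)|$ must stay below $|\alpha_t|$, which starts at $n^{-1/2}$, although $\|r(x^t)\|_2$ is only polylogarithmically small. A uniform bound over incoherent points is not available. In Corollary~\ref{cor}(a), a coordinate vector $x$ has $|a_i^*x|=1$ for all $i$, and yet $x^*\cT(x,x,x)=-1$.

\subsection{Key ingredients: trees and parity}

Regard $\gamma_t$ and $\alpha_t$ in \eqref{eq:step} as given numbers, and set
\begin{equation}\label{eq:pq}
p_0=1,\quad q_0=0,\qquad p_{t+1}=\gamma_tp_t,\qquad q_{t+1}=\gamma_tq_t+\eta(b-1)\alpha_t .
\end{equation}
To leading order $x^t=p_tz+q_tw$. Substituting this repeatedly into \eqref{eq:r} produces corrections such as $\cT(z,z,z)$ and $\cT(w,w,\cT(z,w,z))$, which are indexed by ternary trees. These vectors do not depend on the trajectory. The instability at the saddle, which amplifies perturbations by a factor $\sqrt n$, affects only their scalar coefficients. Each tree vector is a polynomial in $(z,w)$, so its incoherence can be deduced from the randomness of $(z,w)$ with the design held fixed.

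The overlap is controlled by parity. A term containing a factor $q_s$ is proportional to the overlap already gained, so it only perturbs the growth rate. A term with no such factor has an odd number of leaves equal to $z$. Its inner product with $w$ has mean zero, and we show that it is much smaller than $n^{-1/2}$. This replaces the random-sign sequences of \cite{CCFM19}.

\section{Related work}

The closest work is \cite{CCFM19}, from which we take the two-stage picture and the state evolution. It builds on the leave-one-out analysis of \cite{MWCC20}. Han \cite{Han25} treats randomly initialized GD for non-Gaussian designs with independent entries. For Gaussian designs, random initialization has since been analyzed at linear sample size for approximate message passing \cite{CSX26}, and for GD with a truncated activation and a small initial point \cite{KJW26}. Benign landscapes for $f$ under Gaussian designs are established in \cite{SQW18,CHLW22,McR25}.

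For coded diffraction patterns, semidefinite programming succeeds with $O(\log^4n)$ masks \cite{CLS15a}, a bound improved to $O(\log^2n)$ in \cite{GKK17}. Cand\`es, Li and Soltanolkotabi \cite{CLS15b} proved convergence of Wirtinger flow from a point within $O(n^{-1/2})$ of the signal, which they compute using resampling. Recent work treats Gauss--Newton iterations from a spectral initial point \cite{HW26} and the landscape of an overparameterized loss \cite{CJWX26}. Several of these results need fewer masks than Theorem~\ref{thm:cdp}. We are not aware of an earlier global convergence rate for \eqref{eq:gd} from a random start under Fourier measurements, or under a deterministic design of nearly linear size. The obstruction to recovering \emph{all} signals from few mutually unbiased bases, such as those of Corollary~\ref{cor}(a), was noted in \cite{GKK15}.

Several of our tools have precedents. The principle that a generic signal can stand in for a random design appears in the universality results of \cite{DB22,DSL24}, whose analysis of iterative methods concerns a fixed number of steps. Tree expansions of iterative algorithms are used in \cite{BLM15,JP25}. The subtraction in \eqref{eq:T} is a Wick renormalization, and for coded diffraction patterns our expansion resembles those for the cubic Schr\"odinger equation with random data \cite{Bou96,DH23}. For concentration of nonlinear matrix functions of Gaussian vectors, see \cite{Pis86,HT21}.

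\section{Analysis}

Both theorems follow from one deterministic statement. Set
\[
\ell=\log m,\qquad T=\lceil13\ell/\eta\rceil,\qquad k_0=\lceil\ell\rceil,\qquad k_*=3k_0+1,\qquad\delta=10^{-9}\eta/\ell,\qquad\varepsilon=10^4\delta .
\]
These choices give
\begin{equation}\label{eq:small}
512\,T\delta\le e^{-10},\qquad\varepsilon\ell\le\varepsilon T\le10^{-3}.
\end{equation}
Define $n\times n$ matrices $M(u,v)$ and $N(u,v)$ by
\[
M(u,v)h=\cT(u,v,h),\qquad N(u,v)\bar h=\cT(h,u,v).
\]
Then $M(u,v)^*=M(v,u)$ and $N(u,v)^\top=N(u,v)=N(v,u)$. If $\F=\R$, then $M=N$.

There are two \emph{trees} of order $0$, the leaves $\mathsf z$ and $\mathsf w$, with vectors $v_{\mathsf z}=z$ and $v_{\mathsf w}=w$. A tree of order $k\ge1$ is an ordered triple $\tau=(\tau_1,\tau_2,\tau_3)$ of trees whose orders sum to $k-1$, and its vector is
\[
v_\tau=\cT(v_{\tau_1},v_{\tau_2},v_{\tau_3}).
\]
A tree of order $k$ has $|\tau|=2k+1$ leaves. It is \emph{odd} if the number of $\mathsf z$-leaves is odd. The number of unlabeled shapes of order $k$ is $F_k=\frac1{2k+1}\binom{3k}{k}\le8^k$. Hence there are at most $m^{12}$ trees of order at most $k_*$.

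\begin{definition}
Let $1\le K\le m$ and $\|w\|_2=1$. The pair $(z,w)$ is \emph{$K$-regular} for the design if:
\begin{itemize}
\item[(R0)] $\frac12I\preceq S\preceq2I$, $\ |\|z\|_2-1|\le\delta$, and $\|Az\|_\infty,\|Aw\|_\infty\le K$;
\item[(R1)] $\|M(u,v)\|,\|N(u,v)\|\le\delta$ for all $u,v\in\{z,w\}$;
\item[(R2)] $\|Av_\tau\|_\infty\le\delta^{k+1}/K$ for every tree of order $1\le k\le k_*$;
\item[(R3)] $|w^*v_\tau|\le\delta^k\sqrt{\ell/n}$ for every odd tree of order $1\le k\le k_*$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\ell\le n$, that $(x^0,\xn)$ is $K$-regular, and that $|\alpha_0|\ge1/\sqrt{n\ell}$. Then GD succeeds, and $\|Ax^t\|_\infty\le9K$ for all $t\ge0$.
\end{theorem}

\subsection{Outline of the proof}

\begin{enumerate}
\item As long as the scalars $\gamma_t,p_t,q_t$ stay in fixed ranges, the tree expansion gives incoherence and a sharp bound on $w^*r(x^t)$ (Section~\ref{sec:exp}).
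\item These bounds keep the scalars in range and force the overlap to grow (Section~\ref{sec:s1}). Linear convergence follows (Section~\ref{sec:s2}).
\item Regularity holds with high probability in both settings (Section~\ref{sec:reg}).
\end{enumerate}
The hypotheses of Theorem~\ref{thm:main} are in force in Sections~\ref{sec:exp}--\ref{sec:s2}.

\subsection{Control of the residual}\label{sec:exp}

If $\frac12I\preceq S\preceq2I$, then for all $u,v$,
\begin{equation}\label{eq:crude}
\frac{\|u\|_2}{\sqrt2}\le\|Au\|_\infty\le\sqrt{2m}\,\|u\|_2,\qquad\|M(u,v)\|,\ \|N(u,v)\|\le8\|Au\|_\infty\|Av\|_\infty .
\end{equation}
For the last bound, the sum in \eqref{eq:T} contributes at most $2\|Au\|_\infty\|Av\|_\infty$, and the other terms at most $3\|u\|_2\|v\|_2$. Consider the convex set
\[
\cD=\big\{pz+qw+e:\ |p|\le4,\ |q|\le4,\ \|Ae\|_\infty\le\delta/K\big\},
\]
on which $\|Ax\|_\infty\le9K$.

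\begin{lemma}\label{lem:lip}
The map $r$ is $\varepsilon$-Lipschitz on $\cD$. Moreover, $\|r(x)\|_2\le\varepsilon\min\{\|x\|_2,\dist(x,w)\}$ for $x\in\cD$.
\end{lemma}
\begin{proof}
Let $x=u+e\in\cD$ with $u=pz+qw$. By (R1) and \eqref{eq:crude}, the matrix $M(x,x)=M(u,u)+M(u,e)+M(e,x)$ has norm at most $(64+64+72)\delta$. The same holds for $N(x,x)$. The derivative of $r$ at $x$ is
\[
h\mapsto\big(2M(x,x)-M(w,w)\big)h+N(x,x)\bar h,
\]
which has norm at most $601\delta\le\varepsilon$. The second claim holds because $r$ vanishes at $0$ and at $\zeta w$ for $|\zeta|=1$, and these points lie in $\cD$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $t\le T$, and suppose that $0\le\gamma_s\le1+1/T$ and $|p_s|,|q_s|\le4$ for all $s\le t$. Then
\begin{align}
\|A(x^t-p_tz-q_tw)\|_\infty&\le\delta/K,\label{eq:inc}\\
|w^*r(x^t)|&\le\varepsilon\Big(\max_{s\le t}|q_s|+\sqrt{\ell/n}\Big).\label{eq:ovl}
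\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

\subsection{Analysis for Stage 1}\label{sec:s1}

We use the following induction hypotheses:
\begin{subequations}\label{eq:ih}
\begin{align}
b^{-1/2}-2\varepsilon\le\|x^t\|_2&\le1+2\varepsilon,\label{eq:iha}\\
|q_t|&\le\tfrac43|\alpha_t|,\label{eq:ihb}\\
|\alpha_t|/p_t&\ge(1+\eta/2)\,|\alpha_{t-1}|/p_{t-1}\qquad(t\ge1).\label{eq:ihc}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:s1}
For all $0\le t\le T$, the bounds \eqref{eq:ih} and \eqref{eq:inc} hold, $0<p_t\le1.01$, and $x^t\in\cD$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:s1}.\end{proof}

Since $\log(1+\eta/2)\ge\eta/3$, for $T_0\le t\le T$ we obtain
\[
p_t\le1.01\sqrt{n\ell}\,(1+\eta/2)^{-t}\le1.01/n .
\]
By \eqref{eq:inc} and \eqref{eq:crude}, $\beta_t\le p_t\|z\|_2+\sqrt2\,\delta$. Together with \eqref{eq:iha}, this shows that for $T_0\le t\le T$,
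\begin{equation}\label{eq:local}
x^t\in\cD,\qquad\beta_t\le0.01,\qquad0.55\le|\alpha_t|\le1.01 .
\end{equation}

\subsection{Analysis for Stage 2}\label{sec:s2}

Let $E_t=|1-|\alpha_t||+\beta_t$, so that $\dist(x^t,w)\le E_t$. We claim that \eqref{eq:local} at time $t$ implies
\begin{equation}\label{eq:contract}
E_{t+1}\le(1-\eta/2)E_t .
\end{equation}
Write $a=|\alpha_t|$ and $\beta=\beta_t$. Without the residual, \eqref{eq:step} would send $(a,\beta)$ to $(a',\beta')$, where
\begin{align*}
1-a'&=(1-a)\big(1-\eta ba(1+a)\big)+\eta ba\beta^2,\\
\beta'&=\gamma_t\beta\le(1-\eta)\beta+\eta b(1+a)\beta\,|1-a| .
\end{align*}
Under \eqref{eq:local} we have $1.7\le ba(1+a)\le6.1$, $\ ba\beta\le0.04$ and $b(1+a)\beta\le0.07$. Hence $|1-a'|+\beta'\le(1-0.96\eta)E_t$. By Lemma~\ref{lem:lip}, the residual adds at most $2\eta\varepsilon E_t$. This proves \eqref{eq:contract}.

Now $E_{T_0}\le1$ and $T-T_0\ge6\ell/\eta$, so $E_T\le m^{-3}$. If $E_t\le m^{-3}$, then $x^t=\zeta w+e$ with $|\zeta|=1$ and $\|Ae\|_\infty\le\sqrt{2m}\,m^{-3}\le\delta/K$, so \eqref{eq:local} holds at time $t$. By induction, \eqref{eq:local} and \eqref{eq:contract} hold for all $t\ge T_0$. This proves Theorem~\ref{thm:main}.

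\subsection{Justification of regularity}\label{sec:reg}

For coded diffraction patterns, the masks give the signal random signs for free. Let $\Xi$ be a diagonal unitary matrix. The run with masks $d_l$, signal $\Xi\xn$ and initial point $z$ is the image under $\Xi$ of the run with masks $\Xi d_l$, signal $\xn$ and initial point $\Xi^*z$. If the diagonal of $\Xi$ consists of independent random signs, then the latter run has the law of the original one, because $d$ is symmetric. We may therefore replace $\xn$ by $w=\Xi\xn$.

\begin{lemma}\label{lem:cdp}
Under the hypotheses of Theorem~\ref{thm:cdp}, the pair $(z,\Xi\xn)$ is $C\sqrt\ell$-regular with probability at least $1-m^{-10}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cdp}.\end{proof}

In the complex case $\PP(|\alpha_0|<1/\sqrt{n\ell})\le1/\ell$. Thus Theorem~\ref{thm:cdp} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:cdp}.

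For deterministic designs we allow more general signal distributions than the uniform one. Given $\kappa\ge1$, call a random vector $W\in\F^n$ \emph{$\kappa$-diffuse} if
\begin{itemize}
\item $W$ is a $(\kappa/\sqrt n)$-Lipschitz function of a real standard Gaussian vector;
\item $\zeta W$ has the law of $W$ for every $\zeta\in\F$ with $|\zeta|=1$;
\item $\E\|W\|_2^2=1$, and $|\E|a_i^*W|^2-1|\le\sqrt\lambda$ for all $i$.
\end{itemize}

\begin{lemma}\label{lem:det}
Suppose Assumption~\ref{ass} holds with $\kappa^{16}\lambda\max\{\mu,\ell^2\}\ell^6\le c$, where $c$ depends only on $\eta$. Let $W$ be $\kappa$-diffuse and independent of $z$. Then $(z,W/\|W\|_2)$ is $C\kappa\sqrt\ell$-regular with probability at least $1-m^{-20}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

By (D1), $W\sim\mathcal N(0,n^{-1}I_n)$ is $1$-diffuse, and $W/\|W\|_2$ is uniform on the sphere. By Markov's inequality, the signals for which regularity fails with probability more than $m^{-10}$ over $z$ form a set of measure at most $m^{-10}$. Condition \eqref{eq:cond} and $\lambda\ge1/n$ give $\ell\le n$. Finally, $\PP(|\alpha_0|<1/\sqrt{n\ell})\le1/\sqrt\ell$ for every signal. Theorem~\ref{thm:det} now follows from Theorem~\ref{thm:main}.

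\section{Discussions}

Fast convergence from a random start does not depend on independent samples. It holds for the standard model of diffraction imaging, and for generic signals it follows from spectral and coherence properties of the design. Several questions remain open.
\begin{itemize}
\item \emph{The number of masks.} The exponents $8$ and $9$ are unlikely to be sharp. Part of the loss comes from charging a factor $T$ to each node of a tree, and avoiding this would require a finer description of the motion near the saddle points.
\item \emph{Localized measurements.} Ptychography with a small probe violates (D2) and (D3). Its dynamics should be compared with a reference field other than $\nabla F$.
\item \emph{Noise and other losses.} We have treated exact data, a known signal norm and a polynomial loss. Amplitude-based losses and alternating projections have no finite expansion like \eqref{eq:r}.
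\item \emph{Other problems.} Blind deconvolution and low-rank recovery also have cubic gradients, so a similar expansion may apply to them under structured sampling.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:pre}

Below, $g$ and $g'$ are independent real standard Gaussian vectors, and $D$ denotes the derivative with respect to $g$. We use three standard results.

\begin{fact}[{Maurey--Pisier inequality \cite[Theorem 2.2]{Pis86}}]\label{f:pis}
Let $\Phi$ be a locally Lipschitz map of polynomial growth into a finite-dimensional normed space. For $p\ge1$,
\[
\E\|\Phi(g)-\E\Phi(g)\|^p\le(\pi/2)^p\,\E\|D\Phi(g)g'\|^p .
\]
\end{fact}

\begin{fact}[{Gaussian series \cite[Corollary 4.2]{Tro12}, after integrating the tail}]\label{f:nck}
Let $B_j$ be square matrices of size at most $m$, and let $\sigma^2=\max\{\|\sum_jB_j^*B_j\|,\|\sum_jB_jB_j^*\|\}$. For $p\ge1$,
\[
\Big(\E\Big\|\sum_jg'_jB_j\Big\|^p\Big)^{1/p}\le C\sigma\sqrt{p+\ell}.
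\]
In particular (take diagonal $B_j$), the same bound holds for the largest modulus of $m$ centered jointly Gaussian variables with variances at most $\sigma^2$.
\end{fact}

\begin{fact}[{Hypercontractivity \cite[Chapters 9 and 11]{OD14}}]\label{f:hyp}
If $X$ is a polynomial of degree at most $s$ in independent Gaussian variables and random signs, then $\|X\|_{L^p}\le p^{s/2}\|X\|_{L^2}$ for $p\ge2$.
\end{fact}

It is convenient to match the moment of a quantity to its degree. Put $P=40\ell$, and for $1\le s\le2k_*+2$ define
\[
[X]_s=\|X\|_{L^{P/s}} .
\]
The exponent $P/s$ lies between $2$ and $40\ell$. The inequalities of H\"older and Markov give
\begin{equation}\label{eq:holder}
[XY]_{s+s'}\le[X]_s[Y]_{s'},\qquad\PP\big(|X|>e^s[X]_s\big)\le m^{-40}.
\end{equation}

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

All time indices $s$ in this proof are at most $t$. The numbers $\gamma_s,p_s,q_s$ are those of the true trajectory.

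\paragraph{The expansion.} Put $x_0^s=p_sz+q_sw$, and $x_k^s=0$ for $k>k_0$. For $k\ge1$ let
\[
r_k^s=\sum_{k_1+k_2+k_3=k-1}\cT(x_{k_1}^s,x_{k_2}^s,x_{k_3}^s)-\cT(w,w,x_{k-1}^s).
\]
For $1\le k\le k_0$ define recursively
\[
x_k^0=0,\qquad x_k^{s+1}=\gamma_sx_k^s-\eta r_k^s .
\]
Let $\hat x^s=\sum_{k=0}^{k_0}x_k^s$. By \eqref{eq:r}, we have the exact identity $r(\hat x^s)=\sum_{k=1}^{k_*}r_k^s$.

Expanding fully, each of $x_k^s$ and $r_k^s$ is a finite sum of terms $\theta v_\tau$, where $\tau$ has order $k$ and $\theta$ is a product of factors $\pm1,\eta,\gamma_j,p_j,q_j,\bar q_j$ with $j\le s$. Call $\sum|\theta|$ the \emph{mass} of the sum. Define $c_0=8$ and
\[
c_k=T\sum_{k_1+k_2+k_3=k-1}c_{k_1}c_{k_2}c_{k_3}.
\]
Then $c_k=8^{2k+1}T^kF_k\le8(512T)^k$.

We claim that $x_k^s$ has mass at most $c_k$ and $r_k^s$ has mass at most $2c_k/T$, even if every $|p_j|$ and $|q_j|$ is replaced by $4$. This is clear for $x_0^s$. If it holds below order $k$, then $r_k^s$ has mass at most $c_k/T+c_{k-1}\le2c_k/T$. A product of at most $T$ of the $\gamma_j$'s is at most $e$. So $x_k^s$ has mass at most $\eta eT\cdot2c_k/T\le c_k$, which proves the claim.

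\paragraph{Incoherence.} By (R2), \eqref{eq:small} and \eqref{eq:crude},
\begin{align*}
\|A(\hat x^s-x_0^s)\|_\infty&\le\sum_{k\ge1}c_k\frac{\delta^{k+1}}K\le\frac{\delta}{2K},\\
\Big\|\sum_{k=k_0+1}^{k_*}r_k^s\Big\|_2&\le\frac{16\sqrt2\,\delta}{TK}\sum_{k>k_0}e^{-10k}\le\frac{\delta}{TK}\,m^{-10}.
\end{align*}
In particular $\hat x^s\in\cD$. By \eqref{eq:step} and \eqref{eq:pq}, the remainder $\Delta^s=x^s-\hat x^s$ satisfies $\Delta^0=0$ and
\[
\Delta^{s+1}=\gamma_s\Delta^s-\eta\big(r(x^s)-r(\hat x^s)\big)-\eta\sum_{k=k_0+1}^{k_*}r_k^s .
\]
Suppose that $s<t$ and $x^0,\dots,x^s\in\cD$. By Lemma~\ref{lem:lip}, for all $j\le s$,
\[
\|\Delta^{j+1}\|_2\le\Big(1+\frac2T\Big)\|\Delta^j\|_2+\frac{\eta\delta}{TK}\,m^{-10}.
\]
Hence $\|\Delta^{s+1}\|_2\le m^{-10}\delta/K$, and $\|A\Delta^{s+1}\|_\infty\le\delta/(2K)$ by \eqref{eq:crude}. Thus \eqref{eq:inc} holds at time $s+1$, and $x^{s+1}\in\cD$. Induction proves \eqref{eq:inc}, together with $\|\Delta^t\|_2\le m^{-10}\delta$.

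\paragraph{The overlap.} Let $Q=\max_{s\le t}|q_s|$. We split the terms of $r_k^t$ into two groups.
\begin{itemize}
\item Terms containing a factor $q_j$ or $\bar q_j$ have total mass at most $(Q/4)\cdot2c_k/T$. For these we use $|w^*v_\tau|\le\|v_\tau\|_2\le\delta^k$, which follows from (R2) and \eqref{eq:crude}.
\item Terms with no such factor carry odd trees. Indeed, the only such term of order $0$ is $p_sz$, and both $(\tau_1,\tau_2,\tau_3)$ and $(\mathsf w,\mathsf w,\tau_3)$ are odd when the $\tau_j$'s are odd. For these we use (R3).
\end{itemize}
Therefore
\[
|w^*r(\hat x^t)|\le\sum_{k\ge1}\frac{2c_k}T\delta^k\Big(Q+\sqrt{\ell/n}\Big)\le9000\,\delta\Big(Q+\sqrt{\ell/n}\Big).
\]
Since $\|r(x^t)-r(\hat x^t)\|_2\le m^{-10}\delta$ and $m\ge n$, this gives \eqref{eq:ovl}. \qed

\section{Proof of Lemma \ref{lem:s1}}\label{app:s1}

The hypotheses \eqref{eq:ih} hold at $t=0$. Assume they hold at all times $s\le t$, where $t\le T$.

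\paragraph{Consequences of the hypotheses.} By \eqref{eq:iha}, $0.79\le\gamma_s\le1+4\sqrt b\,\eta\varepsilon\le1+\varepsilon$. Hence $0<p_s\le e^{\varepsilon T}\le1.01$. Also $|q_s|\le2$ by \eqref{eq:ihb}. Lemma~\ref{lem:exp} therefore applies at every $s\le t$, and gives \eqref{eq:inc} and $x^s\in\cD$. In particular,
\[
0.575\le\|x^s\|_2\le1.001\,p_s+\tfrac43|\alpha_s|+0.001,
\]
so that $0.4\le p_s+|\alpha_s|\le2.1$. Put $\sigma_s=|\alpha_s|/p_s$. Then
\[
|\alpha_s|=(p_s+|\alpha_s|)\,\frac{\sigma_s}{1+\sigma_s},
\]
and $\sigma_s$ is increasing by \eqref{eq:ihc}. It follows that $|\alpha_s|\le6|\alpha_t|$ for all $s\le t$. We also have $\sqrt{\ell/n}\le\ell|\alpha_0|$. Now \eqref{eq:ovl}, \eqref{eq:ihb} and \eqref{eq:small} yield
\[
|w^*r(x^t)|\le\varepsilon(8+6\ell)|\alpha_t|\le|\alpha_t|/4 .
\]

\paragraph{The signal component.} By \eqref{eq:step} and $b-1\ge1$,
\[
|\alpha_{t+1}|\ge\big(\gamma_t+\tfrac34\eta(b-1)\big)|\alpha_t| .
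\]
Dividing by $p_{t+1}=\gamma_tp_t$ proves \eqref{eq:ihc} at time $t+1$. Moreover,
\[
|q_{t+1}|\le\big(\tfrac43\gamma_t+\eta(b-1)\big)|\alpha_t|\le\tfrac43|\alpha_{t+1}|,
\]
which is \eqref{eq:ihb} at time $t+1$.

\paragraph{The norm.} Let $\rho=\|x^t\|_2$, and let $[\rho_-,\rho_+]$ be the interval in \eqref{eq:iha}. The matrix $\gamma_tI+\eta(b-1)ww^*$ has eigenvalues $\gamma_t$ and $\gamma_t+\eta(b-1)$. Lemma~\ref{lem:lip} gives $\|r(x^t)\|_2\le2\varepsilon$. Hence
\[
\rho+\eta\rho(1-b\rho^2)-2\eta\varepsilon\le\|x^{t+1}\|_2\le\rho+\eta b\rho(1-\rho^2)+2\eta\varepsilon .
\]
Because $\eta\le0.1$ and $b\le3$, both bounds are increasing in $\rho$ on $[\rho_-,\rho_+]$. At the endpoints,
\[
\rho_-(1-b\rho_-^2)\ge2\varepsilon,\qquad b\rho_+(1-\rho_+^2)\le-2\varepsilon .
\]
So $\|x^{t+1}\|_2\in[\rho_-,\rho_+]$, and the induction is complete. \qed

\section{Proof of Lemma \ref{lem:cdp}}\label{app:cdp}

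Constants in this proof may depend on the bound on $|d|$. Note that $\log n\le\ell\le2\log n$.

\paragraph{The design.} Let $(e_j)_{j\in G}$ be the coordinate vectors. Orthogonality of characters gives $S=\mathrm{diag}\big(L^{-1}\sum_l|d_l(j)|^2\big)$ and
\begin{equation}\label{eq:conserve}
\cT(e_{j_1},e_{j_2},e_{j_3})=\psi(j_1,j_2,j_3)\,e_{j_4},\qquad j_4=j_2+j_3-j_1,
\end{equation}
where
\[
\psi(j_1,j_2,j_3)=\frac1L\sum_{l=1}^L\overline{d_l(j_1)}\,d_l(j_2)\,d_l(j_3)\,\overline{d_l(j_4)}-\ind_{j_1=j_2}-\ind_{j_1=j_3}.
\]
By admissibility, each product in the sum has mean $2$ if all four indices agree, mean $1$ if $j_1$ equals exactly one of $j_2,j_3$, and mean $0$ otherwise. Thus $\E\psi=0$. By Hoeffding's inequality and a union bound, with probability at least $1-m^{-11}$,
\[
\tfrac12I\preceq S\preceq2I,\qquad\max|\psi|\le\varsigma:=C\sqrt{\ell/L}.
\]
We fix such masks. The remaining randomness is that of $z$ and of the signs in $w=\Xi\xn$.

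\paragraph{A pairing bound.} Let $u^1,\dots,u^{2s}\in\{z,\bar z,w,\bar w\}$. Put $\nu_h(j)=1/n$ if $u^h$ is $z$ or $\bar z$, and $\nu_h(j)=|\xn_j|^2$ otherwise. Then
\begin{equation}\label{eq:pair}
\Big|\E\prod_{h=1}^{2s}u^h_{j_h}\Big|\le\sum_\pi\prod_{\{h,h'\}\in\pi}\ind_{j_h=j_{h'}}\,\nu_h(j_h),
\end{equation}
where $\pi$ runs over the pairings that match $z$-factors with $z$-factors and $w$-factors with $w$-factors. For the $z$-factors this follows from Wick's formula. For the $w$-factors, the expectation vanishes unless every index occurs an even number of times, and in that case at least one pairing is compatible with the indices. Each $\nu_h$ sums to one and there are at most $(2s)^s$ pairings. So the sum of \eqref{eq:pair} over all indices is at most $(2s)^s$.

\paragraph{Conditions (R0) and (R2).} Let $\tau$ have order $k$ and $s=2k+1$ leaves. Expanding each leaf in coordinates and applying \eqref{eq:conserve} at each node gives
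\begin{equation}\label{eq:treecoord}
v_\tau=\sum_{j_1,\dots,j_s}\Psi(j_1,\dots,j_s)\Big(\prod_{h=1}^su^h_{j_h}\Big)\,e_{\pm j_1\pm\dots\pm j_s},\qquad|\Psi|\le\varsigma^k .
\end{equation}
Here the signs and the $u^h$ are determined by $\tau$. The entries of $A$ are bounded, so the pairing bound gives $\E|a_i^*v_\tau|^2\le C\varsigma^{2k}(2s)^s$. By Fact~\ref{f:hyp},
\[
[a_i^*v_\tau]_s\le C\varsigma^k(2P)^{s/2}.
\]
By \eqref{eq:holder} and a union bound over $i$ and $\tau$, with probability at least $1-m^{-27}$,
\[
\|Av_\tau\|_\infty\le C\sqrt\ell\,(C\varsigma\ell)^k\qquad\text{for all trees of order }0\le k\le k_* .
\]
The case $k=0$ gives $\|Az\|_\infty,\|Aw\|_\infty\le K=C\sqrt\ell$. For $k\ge1$ we get $K\|Av_\tau\|_\infty\le(C\varsigma\ell^2)^k$. This is at most $\delta^{2k}\le\delta^{k+1}$ provided that
\begin{equation}\label{eq:Lcond}
C\varsigma\ell^2\le\delta^2,
\end{equation}
which holds when $L\ge C\eta^{-4}\ell^9$. Finally, $|\|z\|_2-1|\le\delta$ except with probability $2e^{-cn\delta^2}\le m^{-20}$.

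\paragraph{Condition (R3).} Let $\tau$ be odd. By \eqref{eq:treecoord}, $w^*v_\tau$ is a sum over indices $j_0,\dots,j_s$ subject to the constraint $j_0=\pm j_1\pm\dots\pm j_s$. Expand $\E|w^*v_\tau|^2$ as a sum over two copies of these indices, and apply \eqref{eq:pair}.

Each copy has an odd number of $z$-factors. So every pairing contains a pair of $z$-factors with one member in each copy. The index of this pair occurs exactly once in the constraint of the first copy, with coefficient $\pm1$. It is therefore determined by the indices of the other pairs, and the sum over it contributes $1/n$ in place of $1$. Consequently
\[
\E|w^*v_\tau|^2\le\varsigma^{2k}(2s+2)^{s+1}/n,\qquad[w^*v_\tau]_{s+1}\le\varsigma^k(2P)^{k+1}/\sqrt n .
\]
By \eqref{eq:holder}, with probability at least $1-m^{-28}$ we have $|w^*v_\tau|\le(C\varsigma\ell^2)^k/\sqrt n$ for all odd trees of order $1\le k\le k_*$. In view of \eqref{eq:Lcond}, this implies (R3).

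\paragraph{Condition (R1).} By \eqref{eq:conserve}, each $M(e_j,e_{j'})$ and $N(e_j,e_{j'})$ is a permutation matrix times a diagonal matrix, and has norm at most $\varsigma$. Let $B$ be $M(u,v)$ or $N(u,v)$ with $u,v\in\{z,w\}$. Expanding $u$ and $v$ in coordinates and applying the pairing bound to $4s$ factors gives
\[
\E\|B\|^{2s}\le\E\,\tr(BB^*)^s\le n\,\varsigma^{2s}(4s)^{2s}.
\]
Take $s=\lceil10\ell\rceil$. Then $\|B\|\le4es\varsigma\le\delta$ except with probability $m^{-19}$. \qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

Constants in this proof are absolute. Put
\[
\omega=\sqrt{\lambda\max\{\mu,\ell^2\}},\qquad\|B\|_A=n^{-1/2}\max_i\|B^*a_i\|_2 .
\]
Since $\lambda$ is small, (D1) gives $\frac12I\preceq S\preceq2I$ and $\|B\|_A\le2\|B\|$. Taking $X=a_1a_1^*$ in (D2) shows that $n/m\le C\lambda$. The hypothesis and $\lambda\ge1/n$ also give $n\ge\kappa^{16}\ell^8/c$.

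In Steps 1--4 the leaves are $v_{\mathsf z}=z/(2\kappa)$ and $v_{\mathsf w}=W/(2\kappa)$. We view them as functions of a single Gaussian vector $g$. Their Jacobian matrices have spectral norm at most $n^{-1/2}$. For each tree define
\[
I_\tau=\big[\|Av_\tau\|_\infty\big]_{|\tau|},\qquad J_\tau=\sqrt n\,\big[\|Dv_\tau\|\big]_{|\tau|}.
\]
Multiplying both leaves by a unit scalar $\zeta$ preserves their joint law and multiplies every $v_\tau$ by $\zeta$. In particular $\E v_\tau=0$. Facts~\ref{f:pis} and~\ref{f:nck}, and the Gaussian Poincar\'e inequality, then give
\begin{equation}\label{eq:IJ}
I_\tau\le C\sqrt\ell\,J_\tau,\qquad\|\E v_\tau v_\tau^*\|\le J_\tau^2/n .
\end{equation}
For trees $\sigma,\tau$ with $|\sigma|+|\tau|\le2k_*$, let $B_{\sigma\tau}$ denote either $M(v_\sigma,v_\tau)$ or $N(v_\sigma,v_\tau)$. Moments of this matrix are always taken in $[\,\cdot\,]_{|\sigma|+|\tau|}$, and we omit the subscript.

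\paragraph{Step 1: a Frobenius bound.} We claim that for all $u,v\in\F^n$,
\begin{equation}\label{eq:frob}
\|M(u,v)\|_{\rm F},\ \|M(v,u)\|_{\rm F},\ \|N(u,v)\|_{\rm F}\le C\sqrt{\lambda n}\,\|Au\|_\infty\|v\|_2 .
\end{equation}
Let $\theta_i=\overline{(a_i^*u)}(a_i^*v)$, so that $m^{-1}\sum_i|\theta_i|^2\le2\|Au\|_\infty^2\|v\|_2^2$. Then
\[
M(u,v)=\frac1m\sum_i\theta_i(a_ia_i^*-I)+\big(u^*(S-I)v\big)I-vu^*-\ind_{\F=\R}\,uv^\top .
\]
By (D2) and duality, the first term has Frobenius norm at most $\sqrt{\lambda n}\,(m^{-1}\sum_i|\theta_i|^2)^{1/2}$. By (D1) and $\lambda n\ge1$, the others have total Frobenius norm at most $3\sqrt{\lambda n}\|u\|_2\|v\|_2$. This handles $M(u,v)$ and its adjoint $M(v,u)$. If $\F=\C$, then
\[
N(u,v)=\frac1m\sum_i(a_i^*u)(a_i^*v)\,a_ia_i^\top-uv^\top-vu^\top,
\]
and the second part of (D2) applies in the same way.

\paragraph{Step 2: fluctuations of $B_{\sigma\tau}$.} Fix $u$, and let $H(h)$ be one of $M(u,h)$, $M(h,u)$, $N(u,h)$. The symmetry of $\cT$ gives
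\[
M(u,h)v=M(u,v)h,\qquad M(h,u)v=N(u,v)\bar h,\qquad N(u,h)\bar v=M(v,u)h .
\]
So for every unit vector $v$, the vector $H(h)v$ equals $Qh$ or $Q\bar h$, where $\|Q\|_{\rm F}\le C\sqrt{\lambda n}\|Au\|_\infty$ by \eqref{eq:frob}. Hence, for any matrix $Y$ with columns $Y_j\in\F^n$,
\[
\sum_j\|H(Y_j)v\|_2^2\le\|Q\|_{\rm F}^2\|Y\|^2\le C\lambda n\|Au\|_\infty^2\|Y\|^2 .
\]
The same bound holds for $H(Y_j)^*$, because $M(u,h)^*=M(h,u)$ and $N(u,h)$ is symmetric. This bounds the variance parameter of the Gaussian series $H(Yg')$ in Fact~\ref{f:nck}.

Conditionally on $g$, the matrix $(DB_{\sigma\tau})g'$ is a sum of two such series, with $(u,Y)=(v_\sigma,Dv_\tau)$ and $(u,Y)=(v_\tau,Dv_\sigma)$. Facts~\ref{f:pis} and~\ref{f:nck}, with \eqref{eq:holder} and \eqref{eq:IJ}, yield
\begin{equation}\label{eq:fluct}
\big[\|B_{\sigma\tau}-\E B_{\sigma\tau}\|\big]\le C\sqrt{\lambda\ell}\,(I_\sigma J_\tau+J_\sigma I_\tau)\le C\omega J_\sigma J_\tau .
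\end{equation}

\paragraph{Step 3: the mean of $B_{\sigma\tau}$.} If $\F=\C$, multiplying the leaves by $\mathrm i$ changes the sign of $N(v_\sigma,v_\tau)$, so this matrix has mean zero. It remains to treat $M$. Let $\Sigma=\E v_\tau v_\sigma^*$. By \eqref{eq:IJ} and the Cauchy--Schwarz inequality, $\|\Sigma\|\le J_\sigma J_\tau/n$. With $\theta_j=a_j^*\Sigma a_j-\tr\Sigma$ and $H=m^{-1}\sum_j\theta_ja_ja_j^*$,
\[
\E M(v_\sigma,v_\tau)=H+(\tr\Sigma)(S-I)-\Sigma-\ind_{\F=\R}\,\Sigma^\top .
\]
The last three terms have spectral norm at most $C\sqrt\lambda J_\sigma J_\tau$. Next, $|\theta_j|\le3J_\sigma J_\tau$, and (D2) gives
\[
\frac1m\sum_j|\theta_j|^2\le\lambda n\|\Sigma\|_{\rm F}^2\le\lambda J_\sigma^2J_\tau^2 .
\]
Using $\|A\|^2\le2m$ and (D3), and separating the term $j=i$, we find
\[
\frac{\|H^*a_i\|_2^2}n\le\frac2{mn}\sum_j|\theta_j|^2|a_j^*a_i|^2\le C\Big(\frac nm+\mu\lambda\Big)J_\sigma^2J_\tau^2\le C\omega^2J_\sigma^2J_\tau^2 .
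\]
If $\sigma$ and $\tau$ are both leaves, then $|\theta_j|\le\sqrt\lambda$ for all $j$. This follows from (D1) for $(\mathsf z,\mathsf z)$, from diffuseness for $(\mathsf w,\mathsf w)$, and from $\Sigma=0$ in the mixed case. So then $\|H\|\le2\sqrt\lambda$.

Combining these bounds with \eqref{eq:fluct} and \eqref{eq:crude}, we have
\begin{subequations}
\begin{align}
\big[\|B_{\sigma\tau}\|_A\big]&\le C\omega J_\sigma J_\tau,\label{eq:Ba}\\
\big[\|B_{\sigma\tau}\|\big]&\le8I_\sigma I_\tau,\label{eq:Bb}\\
\big[\|B_{\sigma\tau}\|\big]&\le C\omega\qquad\text{if $\sigma$ and $\tau$ are leaves.}\label{eq:Bc}
\end{align}
\end{subequations}

\paragraph{Step 4: induction over trees.} Let $\tau=(\tau_1,\tau_2,\tau_3)$, and abbreviate $v_j=v_{\tau_j}$. The chain rule gives
\begin{equation}\label{eq:chain}
Dv_\tau=N(v_2,v_3)\,\overline{Dv_1}+M(v_1,v_3)\,Dv_2+M(v_1,v_2)\,Dv_3 .
\end{equation}
For any matrices $B,Y$, we have $\|a_i^*BY\|_2\le\sqrt n\,\|B\|_A\|Y\|$. Apply Facts~\ref{f:pis} and~\ref{f:nck} to $Av_\tau$ in the norm $\|\cdot\|_\infty$. With \eqref{eq:holder} and \eqref{eq:Ba}, this gives
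\begin{equation}\label{eq:Irec}
I_\tau\le C_1\sqrt\ell\,\omega\,J_{\tau_1}J_{\tau_2}J_{\tau_3}.
\end{equation}

Let $\delta_0=\sqrt{C_2\ell\omega}$, where $C_2\ge C_1$ is a large absolute constant. Then $\delta_0\le1$ if $c$ is small. We show that every tree of order $k\le k_*$ satisfies
\begin{equation}\label{eq:claim}
J_\tau\le\delta_0^k,\qquad\text{and, if }k\ge1,\qquad I_\tau\le\frac{C_1}{C_2}\,\frac{\delta_0^{k+1}}{\sqrt\ell}.
\end{equation}
This holds for leaves. Assume it holds for $\tau_1,\tau_2,\tau_3$. The bound on $I_\tau$ follows at once from \eqref{eq:Irec}. To bound $J_\tau$, consider any two of the three subtrees, of orders $k'$ and $k''$, and let $B$ be the corresponding matrix in \eqref{eq:chain}.
\begin{itemize}
\item If $k'=k''=0$, then $[\|B\|]\le C\omega\le\delta_0/3$ by \eqref{eq:Bc}.
\item If, say, $k'\ge1$, then \eqref{eq:Bb}, \eqref{eq:claim} and \eqref{eq:IJ} give
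\[
[\|B\|]\le8\cdot\frac{C_1}{C_2}\frac{\delta_0^{k'+1}}{\sqrt\ell}\cdot C\sqrt\ell\,\delta_0^{k''}\le\frac13\,\delta_0^{k'+k''+1}.
\]
\end{itemize}
By \eqref{eq:holder}, each of the three terms in \eqref{eq:chain} therefore contributes at most $\delta_0^k/3$ to $J_\tau$. This proves \eqref{eq:claim}.

Now let $\tau$ be odd, of order $k\ge1$, and put $X=v_{\mathsf w}^*v_\tau$. Replacing $z$ by $-z$ changes the sign of $X$, so $\E X=0$. Moreover,
\[
\|DX\|\le n^{-1/2}\|v_\tau\|_2+\|v_{\mathsf w}\|_2\|Dv_\tau\|.
\]
We have $[\|v_\tau\|_2]_{|\tau|}\le\sqrt2\,I_\tau$ by \eqref{eq:crude}, and $[\|v_{\mathsf w}\|_2]_1\le1+C\sqrt{\ell/n}\le C$ by Gaussian concentration. Facts~\ref{f:pis} and~\ref{f:nck} then give
\begin{equation}\label{eq:X}
[v_{\mathsf w}^*v_\tau]_{|\tau|+1}\le C\delta_0^k\sqrt{\ell/n}.
\end{equation}

\paragraph{Step 5: conclusion.} Apply the tail bound in \eqref{eq:holder} to \eqref{eq:IJ} for the leaves, and to \eqref{eq:Bc}, \eqref{eq:claim} and \eqref{eq:X}. Take a union bound over the at most $m^{12}$ trees. By Gaussian concentration and $n\ge\kappa^{16}\ell^8/c$, we may also assume that $\|W\|_2\ge1/2$ and $|\|z\|_2-1|\le\delta$. The total failure probability is at most $m^{-20}$.

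Return to the leaves $z$ and $w=W/\|W\|_2$. This multiplies each leaf by a factor at most $4\kappa$. With $K=C\kappa\sqrt\ell$, we obtain (R0) and, for $1\le k\le k_*$,
\begin{align*}
\|M(u,v)\|,\ \|N(u,v)\|&\le C\kappa^2\omega&&\text{for }u,v\in\{z,w\},\\
K\|Av_\tau\|_\infty&\le(C\kappa^2\delta_0)^{k+1}&&\text{for all trees of order }k,\\
|w^*v_\tau|&\le(C\kappa^4\delta_0)^k\sqrt{\ell/n}&&\text{for all odd trees of order }k .
\end{align*}
Thus (R1)--(R3) hold once $C\kappa^4\delta_0\le\delta$. Since $\delta_0^4=C_2^2\ell^2\lambda\max\{\mu,\ell^2\}$ and $\delta=10^{-9}\eta/\ell$, this is the hypothesis of the lemma with $c$ a small multiple of $\eta^4$. \qed

\section{Proof of Corollary \ref{cor}}

\paragraph{Unimodular masks.} Suppose $|d_l(j)|=1$ for all $l,j$. Let $\varrho$ be an upper bound for the three quantities
\[
\Big|\sum_j\phi(j)\chi(j)\Big|,\qquad\Big|\sum_j\phi(j)\overline{\phi(j+h)}\Big|\quad(h\ne0),\qquad\Big|\sum_j\phi(j)\phi(h-j)\Big|,
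\]
over all characters $\chi$, all $h\in G$, and all $\phi=d_l\overline{d_{l'}}$ with $l\ne l'$. We claim that Assumption~\ref{ass} holds with
\begin{equation}\label{eq:unimod}
\lambda=1/L+\varrho/n,\qquad\mu=\varrho^2/n .
\end{equation}
The vectors belonging to one mask form an orthogonal basis with $\|a_i\|_2^2=n$. So (D1) and (D3) are immediate. By Parseval's identity,
\[
\frac1m\sum_i|a_i^*Xa_i-\tr X|^2=\sum_{h\ne0}\frac1L\sum_{l=1}^L\Big|\sum_jd_l(j)\overline{d_l(j+h)}\,X_{j,j+h}\Big|^2 .
\]
For fixed $h\ne0$, the Gram matrix of the $L$ vectors $(d_l(j)\overline{d_l(j+h)})_j$ has diagonal entries $n$ and off-diagonal entries of modulus at most $\varrho$. Its norm is at most $n+L\varrho$, which gives the first part of (D2). The second part follows in the same way from the vectors $(d_l(j)d_l(h-j))_j$, $h\in G$.

\paragraph{Part (a).} Here $\phi(j)=e^{2\pi\mathrm i(l-l')j^2/n}$ with $l-l'\not\equiv0$. The first and third quantities are Gauss sums of modulus $\sqrt n$, and the second vanishes. So \eqref{eq:unimod} gives $\lambda=1/L+n^{-1/2}$ and $\mu=1$, and \eqref{eq:cond} holds.

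\paragraph{Part (b).} Now $\phi$ has independent uniform phases. Each of the three sums has mean zero, and each $\phi(j)$ enters at most two of its terms. By the bounded differences inequality and a union bound, we may take $\varrho=C\sqrt{n\log n}$ with probability $1-O(n^{-10})$.

As in Section~\ref{sec:reg}, we may replace $\xn$ by $W=\Xi\xn$, where $\Xi$ now has independent uniform phases on its diagonal. Write these phases as $e^{2\pi\mathrm i\Phi(g_j)}$, where $\Phi$ is the standard normal distribution function. Then $W$ is a $\sqrt{2\pi}\,\|\xn\|_\infty$-Lipschitz function of $g$, its law is invariant under a global phase, and $\|W\|_2=1=\E|a_i^*W|^2$. So $W$ is $\sqrt{2\pi}\kappa_0$-diffuse. Lemma~\ref{lem:det} and Theorem~\ref{thm:main} complete the proof.

\paragraph{Part (c).} Standard sub-Gaussian bounds \cite[Chapters 2--4]{Ver18} show that with probability $1-O(n^{-10})$,
\[
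\|S-I\|\le C\sqrt{n/m},\qquad\max_i\Big|\frac{\|a_i\|_2^2}n-1\Big|\le C\sqrt{\frac{\log n}n},\qquad\max_{i\ne j}|a_i^\top a_j|^2\le Cn\log n .
\]
Let $Y_i\in\R^{n^2}$ be the vectorization of $(a_ia_i^\top-I)\ind\{\|a_i\|_2^2\le2n\}$. Then $\|Y_i\|_2^2\le5n^2$. Also $\|\E Y_iY_i^\top\|\le C$, because $\mathrm{Var}(a_i^\top Xa_i)\le C\|X\|_{\rm F}^2$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} gives
\[
\Big\|\sum_iY_iY_i^\top\Big\|\le C(m+n^2\log n)
\]
with probability $1-O(n^{-10})$. Since $m\le n^2$, Assumption~\ref{ass} holds with $\lambda=Cn\log n/m$ and $\mu=C\log n$. Condition \eqref{eq:cond} then follows from $m\ge Cn\log^9n$. \qed

\end{document}
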